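# Which Temporal Constraints Keep MAP Path Estimation Tractable? A Width for LTL and a Dichotomy for Trace Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson and Philipose asked how general a temporal constraint on an HMM can be while MAP path estimation with trace repair stays tractable. We study this question for finite-trace, future-time LTL, and for fragments that restrict the temporal skeleton of a formula but leave its propositional parts free. We assign every skeleton a width $w$. Repair takes polynomial time for fixed $w$, with exponent polynomial in $w$. Conversely, with suitable propositional parts, every skeleton encodes 3SAT instances with $\lfloor w/4\rfloor$ literal occurrences. For a fragment closed under deleting operators, repair is polynomial if the width is bounded and NP-hard otherwise, and the hard cases are given by finitely many explicit families. For an arbitrary fragment, repair is quasi-polynomial exactly when the width is polylogarithmic, assuming that 3SAT needs circuits of size $2^{m^{\Omega(1)}}$.

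## 1 Introduction

A system that rates a human routine should respect the rules its users care about, and should explain a poor rating by exhibiting a nearby performance that would pass. Wilson and Philipose [15] obtain both properties from a Hidden Markov Model (HMM). The rules are temporal constraints on the path, and the explanation is a small set of edits to the observed trace. They give a polynomial algorithm for a single chain of "eventually" constraints. They leave open how much more of Linear Temporal Logic (LTL) can be allowed.

Any constraint can be compiled to an automaton and multiplied with the model. This underlies recent work on exact constrained decoding [11], and constraint stores play a similar role in [3]. But the automaton can be exponentially large, and its size alone does not tell us whether another algorithm would do better.

In verification, LTL fragments have been classified by their operators [12, 1], and by temporal height and number of propositions [5]. Fionda and Greco [6] study satisfiability of operator fragments on finite traces. Lück and Meier [9] show that standard parameters, including formula treewidth, generally leave the problem hard. None of these measures separates "after every request, eventually carry out this procedure" from "after every request, carry out this procedure now." We will see that the first is easy for procedures of any length, while the second is NP-hard.

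In this paper we identify a measure that does govern the complexity. It depends only on the skeleton of a formula, that is, on how its temporal operators and connectives are arranged. We prove an upper and a lower bound for each individual skeleton, and classifications of fragments follow. The viewpoint is borrowed from structural restrictions in constraint satisfaction, where treewidth plays this role [7, 10]. To our knowledge, no such characterization was known for LTL.

## 2 Overview

**Models and repairs** An HMM $\lambda=(A,B,\pi)$ has $N$ states, $M$ observation symbols and rational parameters. A *letter* is a pair of a state and an observation, and $\Lambda$ is the set of letters. A *trace* is a nonempty word over $\Lambda$. Its likelihood is the joint probability of its states and observations.

**Definition 1. (Constrained RMAP)** *Given $\lambda$, a sequence $y$ of $T$ observations, a budget $K$ in unary and a constraint $\varphi$, find a most likely trace that satisfies $\varphi$ and whose observations arise from $y$ by at most $K$ insertions and deletions.*

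**Skeletons and guards** A *skeleton* is a rooted tree with leaves $\bullet$, unary nodes $\mathsf X,\mathsf F,\mathsf G$ and binary nodes $\wedge,\vee,\mathsf U,\mathsf R$. We ignore the order of the arguments of $\wedge$ and $\vee$. In $\mathsf Fe$, $\mathsf Gb$, $b\,\mathsf U\,e$ and $e\,\mathsf R\,b$, we call $b$ the *body* and $e$ the *exit*. Nodes of these four kinds are *persistent*. A node is *under* $u$ if it belongs to the subtree rooted at $u$.

A *constraint over* a skeleton attaches a *guard* to every node. At each position of a trace, the guard has value $0$, $1$ or $*$, depending on the letter there and on whether the position is last. A leaf's guard is never $*$. Equivalently, every subformula $\psi$ may be replaced by $\alpha\wedge(\beta\vee\psi)$, for propositional $\alpha,\beta$. Every LTL formula in negation normal form is a constraint over a skeleton. For example, $\mathsf G(p\to\mathsf Fq)$ has skeleton $\mathsf G\mathsf F\bullet$.

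We use the finite-trace semantics [4]. The value $[v]_t$ of node $v$ at time $t$ is its guard if that is $0$ or $1$. Otherwise it is the unguarded value $\langle v\rangle_t$. The connectives act pointwise on their children's values, and

$$
\begin{aligned}
\mathsf X:\ &\langle v\rangle_t=[c]_{t+1}\quad\text{for the child }c,\\
\mathsf F:\ &\langle v\rangle_t=[e]_t\vee\langle v\rangle_{t+1},\\
\mathsf G:\ &\langle v\rangle_t=[b]_t\wedge\langle v\rangle_{t+1},\\
\mathsf U:\ &\langle v\rangle_t=[e]_t\vee([b]_t\wedge\langle v\rangle_{t+1}),\\
\mathsf R:\ &\langle v\rangle_t=[b]_t\wedge([e]_t\vee\langle v\rangle_{t+1}).
\end{aligned}\tag{1}
$$

A value past the end counts as $0$ for $\mathsf X,\mathsf F,\mathsf U$ and as $1$ for $\mathsf G,\mathsf R$. A trace satisfies the constraint if $[\mathrm{root}]_1=1$. A *fragment* is a set of skeletons, with all guards allowed.

**Measuring a skeleton** Some nodes need to hold at only one time, and others at many. The root and the exit of every $\mathsf F$ are *single*. Every body is *repeated*. Any other child has the same status as its parent. We also need the following terms.

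- A *choice node* is a single $\vee$. A set of nodes is *compatible* if no choice node has members of the set under both of its children.
- The *head* $h(v)$ is the child, on the way to $v$, of the nearest persistent proper ancestor of $v$. It is the root if there is no such ancestor. A node is single exactly when its head is.
- $\delta(v)$ is the number of $\mathsf X$ nodes strictly above $v$.
- An $\mathsf X$ node is *$k$-deep* if it starts a downward path that contains $k$ $\mathsf X$ nodes and no persistent node.
- The *clock* of a single $\mathsf G$ node $v$ is the pair $(h(v),\delta(v))$. Each repeated $\mathsf G$ node has a clock of its own.

**Definition 2. (Width)** *A $k$-witness is any one of the following.*

- **W1.** *A compatible set of $k$ nodes labelled $\mathsf F,\mathsf U$ or $\mathsf R$, with this property. Whenever a member $u$ is a proper ancestor of a member $v$, the node $u$ is a $\mathsf U$ or $\mathsf R$, and either $u$ is repeated or $v$ is under its body.*
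- **W2.** *A compatible antichain of $k$ $\mathsf G$ nodes with distinct clocks.*
- **W3.** *A compatible antichain of $k$ choice nodes, each with a persistent node under both children.*
- **W4.** *A repeated $k$-deep $\mathsf X$ node.*
- **W5.** *A compatible set of $k$ single $k$-deep $\mathsf X$ nodes whose heads lie on one path from the root, such that $\delta(u)\ge\delta(v)$ whenever $h(v)$ is under $h(u)$.*

*The width of a skeleton is the largest $k$ for which it has a $k$-witness, or $0$ if it has none.*

A $k$-witness contains witnesses of every smaller order.

**Results** The main theorem concerns one arbitrary skeleton.

**Theorem 1.** *Let $\sigma$ be a skeleton with $n$ nodes and width $w$.*

1. *Given an integer $k>w$ with $k\ge2$, every constraint over $\sigma$ can be compiled into a nondeterministic finite automaton (NFA) with $(2nNM)^{O(k^4)}$ states. Once the guards are tabulated, constrained RMAP is solved in $(T+1)(K+1)(2nNM)^{O(k^4)}$ arithmetic operations.*
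2. *Let $1\le m\le w/4$. Given $\sigma$ and a $4m$-witness, 3SAT instances with $m$ literal occurrences reduce, in time polynomial in $n$, to constrained RMAP over $\sigma$. The reduction has $K=0$ and $M=1$, and asks only whether a satisfying trace of positive likelihood exists. Moreover, some constraint over $\sigma$ with $O(n^2)$ letters has no NFA with fewer than $2^m$ states.*

A *minor* of a skeleton is obtained by repeatedly replacing a subtree with the subtree at one of its children. A fragment is *hereditary* if it is closed under minors.

**Theorem 2.** *For a hereditary fragment, constrained RMAP is solvable in polynomial time if the width is bounded, and is NP-hard otherwise. The width is unbounded exactly when the fragment contains one of the finitely many families listed in Section 5.*

**Theorem 3.** *For an arbitrary fragment, the following are equivalent:*

- *(a) for some $c$, every $n$-node skeleton in it has width at most $(\log_2 4n)^c$;*
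- *(b) its constraints have NFAs of size quasi-polynomial in $n$ and $|\Lambda|$.*

*These conditions imply that constrained RMAP is solvable in quasi-polynomial time. The converse holds if, for some $\varepsilon>0$ and all large $m$, 3SAT with $m$ literal occurrences has no circuits of size $2^{m^\varepsilon}$.*

The proofs rest on two constructions.

1. If there is no large witness, every satisfying trace has a certificate whose content at each time has a short description.
2. If there is a large witness, guards can turn it into many independent one-bit memories.

## 3 Trace Repair for Skeletons of Small Width

Fix $k\ge2$ and a constraint over an $n$-node skeleton with no $k$-witness. We write *deep* for $k$-deep. Persistent nodes and deep $\mathsf X$ nodes are *marked*. A node is *plain* if no marked node lies under it. The value of a plain node at time $t$ is determined by positions $t,\dots,t+k$, where we regard positions past the end as blank.

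### 3.1 Certificates

An *annotation* of a trace of length $T$ gives sets $C_1,\dots,C_T$ of marked nodes. We say that $v\in C_t$ is *claimed* at $t$. This is a variant of the usual tableau [13].

An annotation yields an *estimate* of each $[v]_t$. Evaluate as usual, except that the unguarded value of a marked node is replaced by the truth value of $v\in C_t$. The annotation is *valid* if both of the following hold.

- The root has estimate $1$ at time $1$.
- For each $v\in C_t$, the right side of (1) is $1$ when children's values are replaced by their estimates and $\langle v\rangle_{t+1}$ is replaced by "$v\in C_{t+1}$." The conventions past the end are unchanged.

**Lemma 1.** *A trace with a valid annotation satisfies the constraint. The validity conditions for time $t$ depend only on the annotated positions $t,\dots,t+k+1$.*

*Proof.* All operations are monotone. By induction on decreasing $t$, and on node height within each $t$, estimates are at most the true values, and every claimed node has $\langle v\rangle_t=1$. For the second statement, a downward path of unmarked nodes contains fewer than $k$ $\mathsf X$ nodes, since otherwise its first $\mathsf X$ would be deep. □

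Now fix a satisfying trace. We build a *canonical* annotation from the root down. Each node is *asked* at certain times, and it will be true at all of them. It is *engaged* at those asked times at which its guard is $*$. The root is asked at time $1$. A node that is never engaged asks nothing and is never claimed. Otherwise, let $E$ be its set of engaged times and apply Table 1.

| Node | Asks | Is claimed |
|---|---|---|
| $\wedge$ | both children on $E$ | never |
| $\vee$ | at each $t\in E$, one true child, plain if possible | never |
| $\mathsf X$ | its child on $E+1$ | on $E$, if deep |
| $\mathsf G$ | its body on $[\min E,T]$ | on $[\min E,T]$ |
| $\mathsf F$ | its exit at the first $s\ge\max E$ at which the exit is true | on $[\min E,s]$ |
| $\mathsf U$ | for each $t\in E$, its exit at $s_t$ and its body on $[t,s_t)$ | on each $[t,s_t]$ |
| $\mathsf R$ | for each $t\in E$, its exit at $s_t$ and its body on $[t,s_t]$ | on each $[t,s_t]$ |

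Table 1: The canonical annotation. Here $s_t$ is the first time $\ge t$ at which the exit is true. If there is none for $\mathsf R$, the exit is not asked and the interval is $[t,T]$.

By (1), nodes are asked only when they are true. Every marked node is claimed whenever it is engaged. Induction on height therefore shows that every node has estimate $1$ whenever it is asked. Each row of the table then verifies its own claims, so the annotation is valid.

Two further facts follow by induction down the tree.

**(A)** A single node is asked at most once. Hence the nodes that are ever asked form a compatible set.

**(B)** If $v$ is asked at $t$, then each proper ancestor $u$ is engaged at some time $t'\le t-(\delta(v)-\delta(u))$. We can take equality if $h(u)=h(v)$.

### 3.2 Short Descriptions

The sets $C_t$ can be large. The next lemma shows that they nevertheless come from a small family. Call a member of a set of nodes *lowest* if no other member lies under it.

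**Lemma 2.** *Every canonical set $C_t$ can be recovered, by a fixed polynomial-time procedure, from the constraint and a description consisting of $O(k^3)$ nodes, letters and separators.*

*Proof.* We treat the three kinds of marked node in turn. All nodes that are asked are compatible, by (A).

**The $\mathsf X$ nodes.** Let $Z$ be the set of $\mathsf X$ nodes in $C_t$. They are deep and are engaged at $t$. They are single, since there is no W4 witness.

Consider the lowest of their heads. Either the root is the only one, or each is the exit of an $\mathsf F$ or of a single $\mathsf U$ or $\mathsf R$. These parents are distinct. If one parent is above another, the second is not under the exit of the first, so it is under its body. The parents thus meet the conditions of W1, and there are fewer than $k$ of them. So $Z$ splits into fewer than $k$ groups, each with its heads on one path from the root.

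Take $u,v$ in one group, with $h(v)$ under $h(u)$. Let $t_0$ be the only time at which $h(u)$ is asked. By (B),
$$t_0+\delta(u)-\delta(h(u))=t\ge t_0+\delta(v)-\delta(h(u)).$$
Hence $\delta(u)\ge\delta(v)$. By W5 each group has fewer than $k$ members. We list all of $Z$, using fewer than $k^2$ nodes.

**The $\mathsf F,\mathsf U,\mathsf R$ nodes.** The lowest such nodes in $C_t$ form an antichain, so by W1 there are fewer than $k$. Fix one of them, $v$. Call a proper ancestor of $v$ *closing* if it is an $\mathsf F$, or a single $\mathsf U$ or $\mathsf R$ with $v$ under its exit. The other $\mathsf U$ and $\mathsf R$ proper ancestors meet the conditions of W1, so there are fewer than $k$ of these. We list $v$ and those of them that lie in $C_t$.

Suppose that some closing ancestor lies in $C_t$, and let $u$ be the highest. Its exit is asked at just one time $s$, which is the last time at which $u$ is claimed. So $s\ge t$. On the other hand, $v$ is engaged at some time at most $t$. By (B), every node on the path from the exit of $u$ to $v$ is engaged at a time in $[s,t]$, hence at $t$. Thus all $\mathsf F,\mathsf U,\mathsf R$ nodes from $u$ to $v$ belong to $C_t$, and naming $u$ describes them. In total we use $O(k^2)$ nodes.

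**The $\mathsf G$ nodes.** By (B) and Table 1, every $\mathsf G$ ancestor of a $\mathsf G$ node in $C_t$ is also in $C_t$. By W2, the lowest $\mathsf G$ nodes of $C_t$ have fewer than $k$ distinct clocks. For each of these clocks, let $\Gamma$ be the set of all engaged $\mathsf G$ nodes with that clock. It suffices to show that $\Gamma\subseteq C_t$ and that $\Gamma$ has a description of length $O(k^2)$.

For a repeated node, $\Gamma$ is a singleton. So consider a clock $(h,d)$. By (A) and (B), all members of $\Gamma$ are engaged at one time $s\le t$, which gives $\Gamma\subseteq C_t$. More generally, an asked node $v$ with head $h$ is asked at time $s-d+\delta(v)$.

We first choose a set $Y$ of starting nodes. If $d-\delta(h)<k$, let $Y=\{h\}$. Otherwise let $Y$ consist of the $\mathsf X$ nodes with head $h$ and $\delta=d-k$ that lie above a member of $\Gamma$. These nodes are deep, so $|Y|<k$ by W5. Let $\Omega$ be the union of the paths from $Y$ to $\Gamma$. All its nodes are engaged during $[s-k,s]$.

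Call a $\vee$ node *open* if neither child is plain. The lowest open nodes of $\Omega$ form a compatible antichain of choice nodes. Each has a $\mathsf G$ under the child that it asks. We count them according to their other child.

- Fewer than $k$ have a persistent node under the other child, by W3.
- In every remaining case, the other child has a deep $\mathsf X$ under it and no persistent node. The first $\mathsf X$ on the way to that deep node is also deep. It has head $h$ and the same $\delta$ as the open node. By W5, there are fewer than $k$ such cases for each of the at most $k+1$ values of $\delta$.

Let $J$ be the set of children asked by these lowest open nodes. Then $|J|<k(k+2)$.

The description consists of $Y$, $J$, one member of $\Gamma$ (which gives $d$), and the letters or blanks at positions $s-k,\dots,s+k$. To decode it, descend from $Y$, treating node $v$ at time $s-d+\delta(v)$. Stop if $\delta(v)>d$ or the guard is not $*$. Otherwise proceed as follows.

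- At $\wedge$ or $\mathsf X$, visit all children.
- At a $\vee$ that is not open, stop if a plain child is true, and otherwise visit the non-plain child.
- At an open $\vee$, visit the child that has a member of $J$ under it, if there is one.
- At a persistent node, stop. Output it if it is a $\mathsf G$ with $\delta=d$.

Every visited node is asked in the canonical annotation, so every output belongs to $\Gamma$. Every open node of $\Omega$ has a member of $J$ under the child that it asks. The descent therefore covers $\Omega$ and outputs all of $\Gamma$. □

### 3.3 The Repair Algorithm

*Proof of Theorem 1(1).* Enumerate all descriptions of the length allowed by Lemma 2. They decode to a family $\mathcal D$ of at most $(2nNM)^{O(k^3)}$ sets of marked nodes.

The NFA guesses a member of $\mathcal D$ for each letter and remembers the last $k+1$ annotated letters. It checks the validity conditions for a position once it has read far enough, and checks the final positions in its acceptance condition. It has $(2nNM)^{O(k^4)}$ states. It accepts only satisfying traces by Lemma 1, and accepts all of them by Lemma 2.

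The rest is the standard product construction for repair [14, 15]. A trellis node $(i,j,q,r)$ records $i$ consumed observations, $j\le K$ edits, an HMM state $q$ and an NFA state $r$. Add a start state $q_0$ with $A_{q_0q}=\pi_q$. The edges are as follows.

| Step | Destination | Weight |
|---|---|---|
| keep $o=y_{i+1}$ | $(i+1,j,q',r')$ | $A_{qq'}B_{q'o}$ |
| insert $o$ | $(i,j+1,q',r')$ | $A_{qq'}B_{q'o}$ |
| delete $y_{i+1}$ | $(i+1,j+1,q,r)$ | $1$ |

Here $r'$ is any successor of $r$ on the letter $(q',o)$. The trellis is acyclic. Its paths from $(0,0,q_0,r_{\rm init})$ to nodes with $i=T$, $q\ne q_0$ and $r$ accepting spell exactly the admissible traces. The Viterbi recursion finds one of maximum weight. □

For fixed $k$, we can also find a closest trace whose likelihood passes a given threshold, with no budget supplied. A passing path with the fewest edits never repeats a triple $(i,q,r)$, because removing the cycle saves edits and does not lower the likelihood. A polynomial value of $K$ therefore suffices.

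## 4 Trace Repair for Skeletons of Large Width

We now use *stamped* traces. The letter at time $t$ reveals $t$ and a bit $x_t$, so a guard may be any function of these two. Our goal is the following lemma.

**Lemma 3.** *From a $4m$-witness, one can compute in polynomial time integers $l_1<\dots<l_m\le H=O(n^2)$ with this property. For any permutation $\gamma$ of $1,\dots,m$, put $r_i=H+\gamma(i)$. Then one can compute in polynomial time guards that make the constraint equivalent to*
$$\bigwedge_{i=1}^m(x_{l_i}\vee x_{r_i})\tag{2}$$
*on all stamped traces of length greater than $H+m$.*

The difficulty is that the witness may be buried in an arbitrary skeleton. We first show how guards can control the surrounding operators.

### 4.1 Plans

An *ask* is a pair $(v,t)$ of a node and a time. A *plan* is a tree of distinct asks rooted at $(\mathrm{root},1)$. An ask $(v,t)$ is either *terminal*, or has successors according to the label of $v$:

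- $\wedge$: one or both children, at $t$.
- $\vee$: one child, at $t$.
- $\mathsf X$: the child, at $t+1$.
- $\mathsf F$: the exit, at one time $s\ge t$.
- $\mathsf G$: the body, at any set of times $\ge t$.
- $\mathsf U,\mathsf R$: for some interval $[t,s]$, called an *episode*, the body at any set of times in $[t,s)$, and optionally the exit at $s$.

An $\mathsf F$ or $\mathsf G$ node has at most one nonterminal ask. Two episodes of the same node must be disjoint, with at least one time between them.

A plan determines guards. Nonterminal asks get $*$, and terminal asks get $1$ unless we specify otherwise. At a time when a child is not asked, its guard is:

- $1$, if its parent is $\wedge$ or $\mathsf G$;
- $0$, if its parent is $\vee$, $\mathsf X$ or $\mathsf F$;
- if its parent is $\mathsf U$ or $\mathsf R$: during an episode $[t,s]$, $1$ for the body, and for the exit $0$ before $s$ and $1$ at $s$; outside all episodes, $0$ for both.

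**Lemma 4.** *Suppose the trace extends past all asks and episodes. For every nonterminal ask $(v,t)$, the value $\langle v\rangle_t$ is the conjunction of $[c]_{t'}$ over its successors $(c,t')$. This remains true if the guards at asks are changed.*

*Proof.* For labels other than $\mathsf U,\mathsf R$ this is immediate from (1). For an episode $[t,s]$, both children are $0$ at $s+1$, so $\langle v\rangle_{s+1}=0$. The body is $1$ at $s$, so $\langle v\rangle_s=[e]_s$ for either operator. On $[t,s)$ the exit is $0$, and both recurrences read $\langle v\rangle_{t'}=[b]_{t'}\wedge\langle v\rangle_{t'+1}$. □

We use three modifications of a plan. Each makes an ask contribute one conjunct $x_l\vee x_r$, where $l<r$.

- **Load.** Give an ask at time $l$ the guard $1$ if $x_l=1$, and $*$ otherwise. Continue it by a chain of asks ending at time $r$, in a terminal ask with guard $x_r$.
- **Split.** Let an ask of a $\vee$ ask both children. Continue them by chains ending at times $l$ and $r$, with guards $x_l$ and $x_r$.
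- **Wait.** Take the last ask $(v,t)$ of an $\mathsf F,\mathsf U$ or $\mathsf R$ node, with $t<l$. From time $t$ on, give its exit the guard $x_l$ at $l$, $x_r$ at $r$, and $0$ elsewhere. For $\mathsf U$ or $\mathsf R$, let the episode last until $H+m$, with any body asks coming before $l$.

In the last case, (1) shows that $\langle v\rangle_t$ is the conjunction of $x_l\vee x_r$ with the values of the body asks. For $\mathsf R$, this uses that the body is $0$ at time $H+m+1$.

### 4.2 Reaching a Witness

For a compatible set $Z$, let $S(Z)$ be the union of the paths from the root to $Z$. We construct a *spread plan* on $S(Z)$.

Call $\mathsf F$ nodes, $\mathsf G$ nodes and single $\mathsf U,\mathsf R$ nodes *stations*. Cut $S(Z)$ immediately below every station. Each resulting *piece* is entirely single or entirely repeated. To *launch* a piece is to ask its top node and propagate the ask as follows.

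A single piece is launched once, and the ask spreads to all its nodes. This is possible because, by compatibility, each of its $\vee$ nodes has at most one child in $S(Z)$.

A repeated piece is launched once for each of its *destinations*, meaning its stations and its members of $Z$. Each launch is a chain of asks along the path to that destination. The chain crosses a $\mathsf U$ or $\mathsf R$ with episode $[t,t]$ if it goes to the exit, and with episode $[t,t+1]$ if it goes to the body.

Process the pieces in preorder, taking a body before an exit. Within a repeated piece, serve each destination after all destinations below it. Start at time $1$ and space the launches $n+3$ steps apart. The episode of a single $\mathsf U$ or $\mathsf R$ ends when its exit piece is launched. If it has no exit piece, the episode ends one step after its last body launch.

Each launch finishes within $n$ steps. Thus episodes of repeated nodes are separated, and each station is asked exactly once, before the pieces below it are launched. We have a plan with at most $2n$ launches.

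Each $z\in Z$ has a *designated* ask: its only ask if it is single, and the end of its own launch if it is repeated. By the order of the launches, this is the last ask of $z$. Choose $H_0=O(n^2)$ exceeding every time used so far by at least $n$.

### 4.3 Storing Bits

*Proof of Lemma 3.* If the witness is a set, keep $m$ of its members and call them $Z=\{z_1,\dots,z_m\}$. In each case we build a plan with $m$ modifications. Lemma 4 then shows that the root has value (2).

**W1.** Use the spread plan, with $l_i=H_0+i$ and $H=H_0+m$. Apply Wait at each designated ask. This does not conflict with any other ask. By the conditions of W1, an $\mathsf F$ member has no other member under it, and a single $\mathsf U$ or $\mathsf R$ member has none under its exit. A repeated $\mathsf U$ or $\mathsf R$ member has finished all its other episodes.

**W2.** Use the spread plan, with $H=H_0$. The designated asks occur at distinct times. Indeed, two members are reached by the same launch only if they are single with the same head, and then their values of $\delta$ differ. Number the members so that these times are $l_1<\dots<l_m$. Apply Load at $(z_i,l_i)$, asking the body of $z_i$ at $r_i$.

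**W3.** Use the spread plan, with $l_i=H_0+i$ and $H=H_0+m$, and apply Split at each $z_i$. On each side, follow a path to its first persistent node, arriving by time $H_0$. That node can ask a child at any later time. Use $l_i$ on one side and $r_i$ on the other.

**W4.** Let $z$ be the repeated $4m$-deep node. In the spread plan for $\{z\}$, replace the last launch by $m$ launches three steps apart, extending the episode of the station above if it has one. Episodes within the piece remain separated.

Now $z$ is asked at times $l_1,\dots,l_m$, three steps apart. Put $H=l_m$, so that $0<r_i-l_i<4m$. Apply Load at each $(z,l_i)$, continuing down the path of $4m$ $\mathsf X$ nodes until time $r_i$. Different chains reach any given node at different times, so all asks are distinct.

**W5.** The set $Z$ is an antichain, since a member strictly under another would have larger $\delta$. The tree $S(Z)$ consists of the path to the lowest head, together with branches whose nodes are single and not persistent. By compatibility, it branches only at $\wedge$ nodes. We may therefore ask each node of $S(Z)$ exactly once.

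Let the heads be $h_1,\dots,h_p$ from the top down. Members with head $h_j$ share a value $\delta_j$, and $\delta_1\ge\dots\ge\delta_p$. For $j\ge1$, the head $h_{j+1}$ is an exit. Let its parent delay by $\delta_j-\delta_{j+1}$ steps before asking it. Let all other persistent nodes ask their child without delay.

All members of $Z$ are then asked at time $t_0=1+\delta_1$. Put $l_i=t_0+i$ and $H=t_0+m$. Continue from $z_i$ down its path of $\mathsf X$ nodes until time $r_i\le t_0+2m$, and apply Load at an ask with time $l_i$ on the way. □

*Proof of Theorem 1(2).* The reduction follows the pattern of those for LTL model checking [12] and for paths with forbidden pairs [8]. Number the $m$ literal occurrences so that occurrences of the same variable are consecutive. Choose $\gamma$ to list them clause by clause.

The HMM has one observation symbol. Its state holds the time, the current bit and a constant amount of memory. It behaves as follows.

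- At the times $l_i$, it chooses truth values for the variables, remembering only the current one. It sets $x_{l_i}$ to the truth value of occurrence $i$.
- At the times $r_i$, it chooses one occurrence in each clause. It sets $x_{r_i}=0$ for that occurrence and $x_{r_i}=1$ for the others.
- All other bits are $1$, and the states for time $H+m+1$ are absorbing.

Give every permitted choice positive probability, and let $y$ have length $H+m+1$. Condition (2) says that every chosen occurrence is true. So a satisfying trace of positive likelihood exists exactly when the 3SAT instance is satisfiable.

For the NFA bound we use a fooling set [2]. For $a\in\{0,1\}^m$, take a prefix of length $H$ with $x_{l_i}=a_i$, followed by a suffix with $x_{r_i}=1-a_i$. This trace satisfies (2). If $a\ne a'$, then one of the two ways of exchanging their suffixes violates (2). Accepting runs on these $2^m$ traces must therefore be in distinct states at time $H$. □

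## 5 Trace Repair for Fragments

Write $W(b,e)$ for either $b\,\mathsf U\,e$ or $e\,\mathsf R\,b$. Let $P$ be one of $\mathsf F\bullet$, $\mathsf G\bullet$, $W(\bullet,\bullet)$. Let $\rho$ be one of the contexts $\mathsf G\Box$, $W(\Box,\bullet)$, where $\Box$ is a hole. For a context $C$, let $C^k$ be its $k$-fold nesting, with $\bullet$ in the last hole. Each choice of the symbols below gives one *obstruction family*, indexed by $k$.

- **(a)** $(\theta\wedge\Box)^k$, where $\theta$ is $\mathsf F\bullet$, $W(\bullet,\bullet)$, $\mathsf G\bullet\vee\,\mathsf G\bullet$, $\mathsf G\mathsf G\bullet$ or $\mathsf X^k\bullet$.
- **(b)** $(\mathsf G\bullet\wedge\,\mathsf X\Box)^k$, $(\mathsf G\bullet\wedge\,\mathsf F\Box)^k$, $(\mathsf G\bullet\wedge\,W(\bullet,\Box))^k$ and $W(P,\Box)^k$.
- **(c)** $\rho[\mathsf X^k\bullet]$, $\rho[W(\Box,\bullet)^k]$, $\rho[W(\bullet,\Box)^k]$, $\rho[(P\wedge\Box)^k]$ and $\rho[(P\vee\Box)^k]$.

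The $k$-th member of each family has size $O(k^2)$ and an explicit $k$-witness. The two families of shapes involving $\mathsf X^k$ give W5 and W4, and the disjunctions $\mathsf G\bullet\vee\,\mathsf G\bullet$ give W3. In every other case, the $k$ copies of $\mathsf G\bullet$ give W2, or $k$ copies of $\mathsf F$ or $W$ give W1.

**Lemma 5.** *For every $k$, a skeleton of sufficiently large width has the $k$-th member of some obstruction family as a minor.*

*Proof.* Below, "many" means a number that tends to infinity with the width, for fixed $k$. We apply the pigeonhole principle a bounded number of times. We also use that a binary tree with many leaves has a path with many branching nodes.

A repeated node always lies under some body, so a W4 witness gives $\rho[\mathsf X^k\bullet]$. For a W5 witness $Z$, the tree $S(Z)$ branches only at $\wedge$ nodes, which gives $(\mathsf X^k\bullet\wedge\,\Box)^k$.

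A large W1 witness contains a large chain or a large antichain. In a chain, all members but the last are $\mathsf U$ or $\mathsf R$ nodes, and all but the first lie under a common body. Many have the same label and lead to the next member through the same argument. This gives one of the nestings of $W$ in (c).

It remains to treat a large antichain $Z$ of type W1, W2 or W3. Take a path of $S(Z)$ with many branching nodes. Each has a side branch containing a member of $Z$, and hence a persistent node. We may assume that all these side branches have the same $P$ as a minor.

Suppose that many of the branching nodes lie under a common body. Keep many with the same label and, for $\mathsf U$ or $\mathsf R$, the same direction of the path. They give a member of (c).

Otherwise many lie on an initial part of the path that enters no body. They are single, so by compatibility none is a $\vee$. If many are $\mathsf U$ or $\mathsf R$ nodes, the path takes their exits, and we obtain $W(P,\Box)^k$. So assume that they are $\wedge$ nodes.

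If many side branches contain $\mathsf F$, $\mathsf U$ or $\mathsf R$, we obtain a member of (a). This settles W1, and otherwise we may assume that $\mathsf G$ is their only persistent operator. For W3, each side branch then has $\mathsf G\bullet\vee\,\mathsf G\bullet$ as a minor, which again gives (a).

For W2, we obtain (a) if many side branches have $\mathsf G\mathsf G\bullet$ or $\mathsf X^k\bullet$ as a minor. If not, many have no persistent node between the branching node and their member of $Z$, and have the same number of $\mathsf X$ nodes there. These members are single and have distinct clocks. So the main path contains a temporal node between any two of the corresponding branching nodes. That node is an $\mathsf X$, an $\mathsf F$, or a $W$ left through its exit. Many are of the same kind, which gives a member of (b). □

*Proof of Theorem 2.* If the width is bounded, apply Theorem 1(1) with a fixed $k$. If it is unbounded, then by Lemma 5 the fragment contains arbitrarily late members of one family. Earlier members are minors of later ones, so it contains the whole family. Given a 3SAT instance with $m$ literal occurrences, construct the $4m$-th member and its witness, and apply Theorem 1(2). Conversely, every obstruction family has unbounded width. □

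*Proof of Theorem 3.* Under (a), Theorem 1(1) gives (b) and a quasi-polynomial algorithm. If (a) fails, then for every $c$ the fragment has a skeleton with $w>(\log_2 4n)^c$. The NFA lower bound $2^{\lfloor w/4\rfloor}$ then refutes (b).

Suppose there were nevertheless a quasi-polynomial algorithm. Hard-wire such a skeleton and its witness into the reduction. For $m=\lfloor w/4\rfloor$, this gives 3SAT circuits of size
$$2^{(\log_2 4n)^{c_0}}\le2^{w^{c_0/c}},$$
where $c_0$ does not depend on $c$. As $c$ grows, $m$ tends to infinity and this bound falls below $2^{m^\varepsilon}$. □

## 6 Evaluation

We evaluate the width by computing it for several kinds of rule.

**Where do the original constraints fall?** A chain of eventualities from [15] has the form $\mathsf G(\phi_1\to\mathsf X\mathsf F(\phi_2\wedge\mathsf X\mathsf F\cdots))$. Its skeleton is a path with no $\mathsf U$, no $\mathsf R$ and no consecutive $\mathsf X$ nodes, so its width is $1$. The $\phi_i$ may mention observations, which the repair algorithm of [15] excludes. In contrast, a set of $m$ rules $\mathsf G(p_i\to\mathsf Fq_i)$ has width $m$, and such sets are NP-hard.

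**How much more can a rater write?** Consider the procedures generated by
$$\psi::=\bullet\mid\psi\vee\psi\mid\mathsf X\psi\mid\mathsf F\psi\mid\bullet\,\mathsf U\,\psi\mid\psi\,\mathsf R\,\bullet\mid\mathsf G\bullet,$$
with arbitrary guards. They can contain any number of steps, alternatives and waiting conditions. Both $\psi$ and $\mathsf G(p\to\mathsf F\psi)$ have width at most $1$, because their compatible sets of internal nodes lie on one path. We may also conjoin any number of invariants $\mathsf G\chi$, where $\chi$ has at most $d$ nested $\mathsf X$ operators and no other temporal operator. The invariants share one clock, so the width is at most $\max(2,d)$.

**How sharp is the boundary?** Let $\psi_m=a_1\,\mathsf U\,(b_1\wedge(a_2\,\mathsf U\,(b_2\wedge\cdots)))$ have $m$ steps. The rule $\mathsf G(p\to\mathsf F\psi_m)$ has width $1$, since one execution after the last request serves all requests. The rule $\mathsf G(p\to\psi_m)$ has width $m$, since executions can overlap at $m$ different stages. Deleting one operator thus turns a polynomial fragment into an NP-hard one. This is why Theorem 1 is stated for individual skeletons and not only for hereditary fragments.

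## 7 Conclusions

We have shown that the width of a skeleton controls the cost of constrained MAP estimation and trace repair. For hereditary fragments it gives the exact boundary of polynomial time, unless P = NP. In every tractable hereditary fragment, the Viterbi algorithm on a suitable nondeterministic automaton already achieves polynomial time.

The results concern finite traces and future operators. The lower bounds choose the guards freely, so fragments that restrict the propositional parts, as in [1], can be easier than their width suggests. The exponent $O(k^4)$ is not claimed to be tight, and we have not evaluated the algorithm experimentally.
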